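# A Short Proof of the Cutoff Theorem for Predictive Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che, Kim, and Mierendorff characterize optimal enforcement when crime is exogenous, a hidden two-state Markov chain governs its arrival, and only enforcement generates data. If the crime rate in the risky state exceeds the cost of enforcement, the optimal policy uses a belief cutoff that falls into one of three cases and moves monotonically with the crime rate and the cost. I give a short, self-contained proof of their entire theorem. The cutoff is either the myopic one or the maximizer of a single ratio, and one formula yields all of its comparative statics.

**Keywords:** Predictive enforcement, exponential bandit, hidden Markov chain, cutoff policy

## 1 Introduction

An agency that sends inspectors where it expects violations also decides where its next data will come from. Che, Kim, and Mierendorff (2023), henceforth CKM, model this feedback as a bandit whose hidden state keeps switching. Their main theorem treats exogenous crime at a rate above the enforcement cost. It says that the policymaker enforces fully above a cutoff belief and not at all below it. In the long run she abandons enforcement if the crime rate is low, maintains it if the rate is high, and alternates between full and partial enforcement otherwise.

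The difficulty is that a detection does not end the uncertainty. The value after a detection is an unknown that enters the Hamilton–Jacobi–Bellman (HJB) equation at every belief. CKM search jointly for this value and the cutoff, case by case. They then verify the candidate policy and compare solutions across parameters. Their argument takes eleven lemmas and five propositions.

This paper replaces most of that argument with two observations.

First, the solutions of the full-enforcement equation form a line $A+B\Phi$, where $A$ is affine and $\Phi$ is convex. Unless the myopic cutoff is optimal, the right $B$ is the maximum of a ratio, and the cutoff is a point where the maximum is attained. Existence then follows from continuity, and the pasting conditions are first-order conditions. Maximality also supplies the inequality that makes enforcement optimal above the cutoff. Low and intermediate crime rates are handled together.

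Second, the cutoff is an explicit monotone function of the myopic cutoff and the value after a detection. That value rises with the crime rate and falls with the cost, so the comparative statics require no comparison of differential equations.

**Related Literature.** The model and the theorem are due to CKM, who build on Keller, Rady, and Cripps (2005). Their revision (Che, Kim, and Mierendorff, 2026) adds bounds on the thresholds and describes the boundary cases, and I prove these additions too. My comparison of proofs refers to the 2023 appendix. I have not seen the appendix of the revision, whose main text locates the cutoff by the same binding single-crossing condition.

Several ingredients come from CKM and are derived again here: the affine solution, the upper threshold, the function $\sigma$ with its derivative identity, and the solution below the cutoff. The sign argument below the cutoff is the one they use for high crime rates; I apply it to intermediate rates as well.

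Finding a boundary by maximizing a ratio is a familiar device in optimal stopping (Beibel and Lerche, 1997; Dayanik and Karatzas, 2003). Here it is adapted to a problem in which the policymaker may hold her belief at the boundary rather than stop. The second observation is in the spirit of Spence and Starrett (1975), where a target state does not depend on the bound on the control. The model is a restless bandit (Whittle, 1988), and Liu and Zhao (2010) and Niño-Mora (2020) give threshold results for related discrete-time problems. The proof below invokes no result from these papers.

## 2 Preliminaries

### 2.1 Setup

A hidden state $\omega_t\in\{H,L\}$ moves from $L$ to $H$ at rate $\rho_L>0$ and back at rate $\rho_H>0$. Crimes occur only in $H$, at rate $\mu:=\lambda x$. Here $\lambda$ is the arrival rate of opportunities and $x$ is the fixed probability that one is taken.

The policymaker (PM) chooses enforcement $y_t\in[0,1]$ at flow cost $cy_t$ and discounts at rate $r>0$. A crime is detected and stopped with probability $y_t$; otherwise it causes a unit loss. As in CKM, I assume $\mu>c>0$ throughout. Write

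$$\alpha:=\rho_L+\rho_H,\qquad \pi_0:=\rho_L/\alpha,\qquad \hat p_M:=c/\mu,$$

where $\hat p_M$ is the myopic cutoff. For a real number $u$, let $u^\pm:=\max\{\pm u,0\}$.

**Beliefs.** Let $p_t$ be the PM's probability of state $H$. Detections arrive with intensity $\mu p_ty_t$ and send the belief to 1. Between detections, $\dot p_t=f(p_t,y_t)$, where

$$f(p,y):=h(p)-\mu p(1-p)y,\qquad h(p):=\alpha(\pi_0-p). \tag{1}$$

The quadratic $g(p):=f(p,1)$ is positive at 0 and negative at $\pi_0$ and at 1. It therefore has a single root $\pi_1$ in $[0,1]$, with $0<\pi_1<\pi_0$, and it is positive below $\pi_1$ and negative above.

For $p\in[\pi_1,\pi_0]$, the action that makes the drift vanish is $z(p):=h(p)/[\mu p(1-p)]$. It equals 1 at $\pi_1$, equals 0 at $\pi_0$, and is interior in between.

**Admissibility.** A policy is a $[0,1]$-valued process that is predictable with respect to the history of detections. A rule $p\mapsto y(p)$ is admissible if the law of motion has a well-defined forward solution under it, so that it generates such a process.

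**Payoffs.** The PM minimizes $\mathbb E\int_0^\infty e^{-rt}[\mu p_t(1-y_t)+cy_t]\,dt$. Since $\mathbb E[p_t]=\Pr(\omega_t=H)$ does not depend on the policy, she equivalently maximizes

$$J(p,y):=\mathbb E\left[\int_0^\infty e^{-rt}y_t(\mu p_t-c)\,dt\;\middle|\;p_0=p\right].$$

A policy is optimal if it maximizes $J$ from every prior.

## 3 Optimal Predictive Enforcement

For a $C^1$ function $U$ on an interval with right endpoint 1, define

$$NU:=rU-hU',\qquad DU:=U(1)-U-(1-p)U',\qquad \Delta_U:=\mu p(1+DU)-c .$$

The operators $N$ and $D$ are linear and do not involve $\mu$ or $c$. Convexity of $U$ implies $DU\ge0$. The HJB equation

$$rV=\max_{y\in[0,1]}\big\{(\mu p-c)y+\mu py\,[V(1)-V]+f(p,y)V'\big\}$$

can be written as

$$NV=\Delta_V^+ . \tag{2}$$

Thus $\Delta_V$ is the marginal value of enforcement.

**Lemma 1.** *For every $U\in C^1[0,1]$ and every policy,*

$$J(p,y)=U(p)+\mathbb E\int_0^\infty e^{-rt}\big[y_t\Delta_U(p_t)-NU(p_t)\big]\,dt. \tag{3}$$

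*If $V\in C^1[0,1]$ solves (2), then $J(p,y)\le V(p)$. Equality holds if and only if $y_t\Delta_V(p_t)=\Delta_V^+(p_t)$ for almost every $t$, almost surely.*

*Proof.* See Appendix A. □

A *cutoff policy* sets $y(p)=1$ for $p>\hat p$ and $y(p)=0$ for $p<\hat p$.

**Theorem 1** (Che, Kim, and Mierendorff). *For each $c>0$, there are thresholds*

$$c<\Lambda^-(c)<c/\pi_0<\Lambda^+(c)\le\infty$$

*such that, for every $\mu=\lambda x>c$, the optimal policy is a cutoff policy. Its cutoff $\hat p$ is unique and satisfies:*

- ***Case 1:*** *$\pi_0\le\hat p<\hat p_M$ if $\mu\le\Lambda^-(c)$;*
- ***Case 2:*** *$\hat p=\hat p_M\le\pi_1$ if $\mu\ge\Lambda^+(c)$;*
- ***Case 3:*** *$\pi_1<\hat p<\pi_0$ and $\hat p<\hat p_M$ if $\Lambda^-(c)<\mu<\Lambda^+(c)$.*

*In Case 3, the action at the cutoff is $z(\hat p)\in(0,1)$. In Cases 1 and 2, every admissible action at the cutoff is optimal. In these two cases admissibility restricts the action only at $\mu=\Lambda^-(c)$, where $\hat p=\pi_0$ and the action is 0, and at $\mu=\Lambda^+(c)$, where $\hat p=\pi_1$ and the action is 1.*

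*Both thresholds increase in $c$, strictly while finite. The cutoff is continuous in $(\mu,c)$, strictly decreasing in $\mu$, and strictly increasing in $c$.*

*Proof.* See Appendix B. □

The following paragraphs describe the idea behind the proof.

**Case 2: high crime rates.** If $\hat p_M\le\pi_1$, a belief above $\hat p_M$ never falls below it. Information then has no effect on future choices. Above the cutoff, the value is the affine payoff $A$ from enforcing forever.

**Cases 1 and 3: low and intermediate crime rates.** If $\hat p_M>\pi_1$, the option to reduce enforcement adds a term $B\Phi$ to $A$. A candidate value $U=A+B\Phi$ should pass two tests. Below $\pi_0$, pausing enforcement should not be profitable, so $NU\ge0$. Above $\pi_0$, quitting should not be profitable, so $U\ge0$. The single inequality $rU-h^+U'\ge0$ expresses both. I take the smallest $B$ for which it holds on $(\pi_1,1]$, and the cutoff is where it binds.

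**Remark 1** (Conventions). The upper threshold is infinite when $c\ge\rho_L$, as in equation (25) of CKM. The restriction on the action at the two boundary rates follows from CKM's admissibility requirement and is made explicit in footnote 5 of their revision.

## 4 Conclusion

The cutoff theorem for exogenous crime rests on one convex solution of a linear equation and one maximization. Once the value function is in hand, the comparative statics follow from the fact that the PM's net value rises when detection becomes faster or enforcement cheaper.

## A Proof of Lemma 1

Counting both drift and jumps, $U(p_t)$ changes at the expected rate

$$f(p,y)U'+\mu py\,[U(1)-U]=hU'+y\mu p\,DU .$$

All terms are bounded, so Dynkin's formula for $e^{-rt}U(p_t)$ gives

$$0=U(p)+\mathbb E\int_0^\infty e^{-rt}\big[y_t\mu p_t\,DU(p_t)-NU(p_t)\big]\,dt .$$

Adding the definition of $J$ yields (3). If $U=V$ solves (2), the bracket in (3) is $y_t\Delta_V-\Delta_V^+\le0$. The remaining claims follow. □

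## B Proof of Theorem 1

### B.1 Preliminary Results

For $0<p<1$, let

$$s(p):=\frac{h^+(p)}{(r+\alpha)p^2(1-p)},\qquad \sigma(p):=\hat p_M\,s(p).$$

The ratio $h(p)/(1-p)=\rho_L-\rho_Hp/(1-p)$ is decreasing. Hence $s$ and $\sigma$ are continuous, strictly decreasing on $(0,\pi_0]$, and zero on $[\pi_0,1)$.

Wherever $U$ is twice differentiable,

$$(NU)'=(r+\alpha)U'-hU'',\qquad (DU)'=-(1-p)U''. \tag{4}$$

In particular, $(\Delta_U/p)'=c/p^2-\mu(1-p)U''$. Eliminating $U''$ shows that, at any $p\in(0,\pi_0)$,

$$(NU)'=0\quad\Longrightarrow\quad\left(\frac{\Delta_U}{p}\right)'=\frac{c}{p^2}\left(1-\frac{U'}{\sigma}\right). \tag{5}$$

Under full enforcement, the HJB equation is $NU=\Delta_U$. One solution is

$$A(p):=\frac{\mu(\rho_L+rp)}{r(r+\alpha)}-\frac cr,$$

since $DA=0$ and $NA=\mu p-c$. The next lemma solves the homogeneous equation.

**Lemma 2.** *There is a smooth function $\Phi$ on $(\pi_1,1]$ with $N\Phi=\mu p\,D\Phi$ such that $\Phi\ge1$, $\Phi'<0$, $\Phi''>0$, and $\Phi'(p)\to-\infty$ as $p\downarrow\pi_1$.*

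*Proof.* With $\Phi(1)=1$, the equation is the linear ODE

$$g\Phi'=r\Phi+\mu p(\Phi-1). \tag{6}$$

Since $g<0$ on $(\pi_1,1]$, it has a smooth solution there, and $\Phi'(1)=-r/\rho_H<0$. Differentiating $N\Phi=\mu p\,D\Phi$ by means of (4) gives

$$-g\Phi''=\mu\,D\Phi-(r+\alpha)\Phi'. \tag{7}$$

At $p=1$, this shows that $\Phi''(1)>0$. If $\Phi''$ had a zero, let $p$ be the largest one. Convexity on $[p,1]$ would give $D\Phi(p)\ge0$ and $\Phi'(p)<0$, contradicting (7).

So $\Phi''>0$, and hence $\Phi'<0$ and $\Phi\ge1$. Finally, (6) gives $-\Phi'\ge r/|g|$, which tends to infinity as $p\downarrow\pi_1$. □

### B.2 The HJB Equation above the Cutoff

**Proposition 1.** *There are $\hat p\in(0,1)$ and a smooth convex function $U$ on $[\hat p,1]$ with $NU=\Delta_U$ such that:*

*(i) $\Delta_U(\hat p)=0$, and $\Delta_U>0$ on $(\hat p,1]$;*

*(ii) $rU(\hat p)=h^+(\hat p)U'(\hat p)$ and $0\le U'(\hat p)\le\sigma(\hat p)$;*

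*(iii) if $\hat p_M\le\pi_1$, then $\hat p=\hat p_M$; if $\hat p_M>\pi_1$, then $\pi_1<\hat p<\hat p_M$ and $U'(\hat p)=\sigma(\hat p)$.*

*Proof.* If $\hat p_M\le\pi_1$, take $U=A$ and $\hat p=\hat p_M$. Then $NU=\Delta_U=\mu p-c$, which gives (i) and the equality in (ii). Since $g(\hat p)\ge0$,

$$0<A'=\frac{\mu}{r+\alpha}\le\frac{h(\hat p)}{(r+\alpha)\hat p(1-\hat p)}=\sigma(\hat p).$$

Suppose from now on that $\hat p_M>\pi_1$.

**Step 1: Construction.** Let $N_+U:=rU-h^+U'$. This equals $NU$ for $p\le\pi_0$ and $rU$ for $p\ge\pi_0$. On $(\pi_1,1]$, consider the continuous ratio

$$R(p):=\frac{-N_+A(p)}{N_+\Phi(p)}.$$

By Lemma 2, the denominator is positive, and it tends to infinity as $p\downarrow\pi_1$ because $h(\pi_1)>0$. Just above $\pi_1$, the numerator is $c-\mu p>0$. So $R$ takes positive values and tends to 0 at $\pi_1$, and it therefore attains a maximum $B>0$.

Let $\hat p>\pi_1$ be the largest maximizer, and put $U:=A+B\Phi$ on $(\pi_1,1]$. This function is strictly convex and solves $NU=\Delta_U$. Since $N_+U=(B-R)N_+\Phi$,

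$$N_+U\ge0\ \text{ on }(\pi_1,1],\qquad N_+U(\hat p)=0,\qquad N_+U>0\ \text{ on }(\hat p,1]. \tag{8}$$

Moreover, $\hat p<1$. Otherwise $U(1)=0$, and $NU(1)=\Delta_U(1)$ reads $\rho_HU'(1)=\mu-c>0$. Then $U$ is negative just below 1, contrary to (8).

**Step 2: The first-order condition.** By (8), $N_+U$ has an interior minimum of zero at $\hat p$. This implies $U'(\hat p)=\sigma(\hat p)$, as follows.

- If $\hat p<\pi_0$, then $N_+U=NU=\Delta_U$ near $\hat p$. Both $NU$ and $\Delta_U/p$ have a local minimum there, and (5) gives the claim.
- If $\hat p>\pi_0$, then $N_+U=rU$ near $\hat p$, so $U'(\hat p)=0=\sigma(\hat p)$.
- If $\hat p=\pi_0$, the left and right derivatives of $N_+U$ are $(r+\alpha)U'(\hat p)\le0$ and $rU'(\hat p)\ge0$. Again $U'(\hat p)=0=\sigma(\hat p)$.

Together with (8), this proves (ii).

**Step 3: The sign of $\Delta_U$.** We have $\Delta_U=NU=N_+U+h^-U'$. The last term vanishes at $\hat p$ because $h^-\sigma=0$. It is nonnegative above $\hat p$ because $U$ is convex and $U'(\hat p)\ge0$. Thus (8) gives (i).

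Finally, strict convexity gives $DU(\hat p)>0$. Hence $0=\Delta_U(\hat p)>\mu\hat p-c$, which completes (iii). □

### B.3 The HJB Equation below the Cutoff

**Proposition 2.** *The function $U$ on $[\hat p,1]$ extends to a nonnegative, nondecreasing, convex solution $V\in C^1[0,1]$ of (2), with $\Delta_V<0$ on $[0,\hat p)$.*

*Proof.* For $p<\hat p$, set

$$V(p):=\begin{cases}0&\text{if }\hat p\ge\pi_0,\\[2pt] U(\hat p)\,\big[h(\hat p)/h(p)\big]^{r/\alpha}&\text{if }\hat p<\pi_0.\end{cases}$$

Then $NV=0$ below $\hat p$. By Proposition 1-(ii), the two pieces have the same value and slope at $\hat p$, and $V$ is nonnegative, nondecreasing, and convex. Thus $\Delta_V$ is continuous, with $\Delta_V(0)=-c$ and $\Delta_V(\hat p)=0$.

If $\hat p\ge\pi_0$, then $\Delta_V$ is affine on $[0,\hat p]$, so it is negative below $\hat p$.

If $\hat p<\pi_0$, then $V'(p)\le V'(\hat p)\le\sigma(\hat p)<\sigma(p)$ for $0<p<\hat p$. By (5), $\Delta_V/p$ is strictly increasing on this interval, so $\Delta_V$ is again negative below $\hat p$.

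Together with Proposition 1-(i), this establishes (2). □

The policies that maximize the HJB equation are therefore exactly those with cutoff $\hat p$. It remains to determine which actions at $\hat p$ are admissible.

If $\hat p\notin[\pi_1,\pi_0]$, the drift near $\hat p$ has the same strict sign under every action. The belief crosses $\hat p$ without spending time there, so any action is admissible.

If $\hat p\in[\pi_1,\pi_0]$, the drift is $h>0$ below $\hat p$ and $g<0$ above it. The belief can then leave $\hat p$ only through a detection. Admissibility holds exactly when $f(\hat p,y(\hat p))=0$, that is, when $y(\hat p)=z(\hat p)$.

By Lemma 1, these admissible policies attain $V$, so they are optimal and $V$ is the value function. Every optimal policy agrees with them, up to null sets, whenever $p_t\ne\hat p$. In particular, the cutoff is unique.

### B.4 Comparative Statics

Let $K(\mu,c):=V(1)$. The definition of $J$ gives $0\le K\le(\mu-c)/r$.

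**Lemma 3.** *On $\{\mu>c>0\}$, $K$ is continuous, nondecreasing in $\mu$, and nonincreasing in $c$.*

*Proof.* Let $V$ be the value function at $(\mu,c)$, and let tildes refer to another pair $(\tilde\mu,\tilde c)$. Proposition 2 gives $0\le DV\le K$, so

$$\tilde\Delta_V-\Delta_V\le\varepsilon:=(\tilde\mu-\mu)^+(1+K)+(c-\tilde c)^+ .$$

Hence $y\tilde\Delta_V-NV\le\varepsilon$ for all $y\in[0,1]$. Applying (3) in the second problem with $U=V$ gives $\tilde K\le K+\varepsilon/r$.

Taking $\tilde\mu\le\mu$ and $\tilde c\ge c$ proves monotonicity. Since $K$ is locally bounded, exchanging the two pairs proves continuity. □

Now define

$$\Gamma(p):=\frac1p+\left(1-p+\frac{h^+(p)}{r}\right)s(p).$$

This function does not depend on $\mu$ or $c$. Its second term is a product of continuous, nonnegative, nonincreasing functions, and it vanishes on $[\pi_0,1)$. Thus $\Gamma$ is a continuous, strictly decreasing bijection from $(0,1)$ onto $(1,\infty)$.

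**Proposition 3.** *The cutoff satisfies*

$$\hat p=\min\left\{\hat p_M,\ \Gamma^{-1}\!\left(\frac{1+K}{\hat p_M}\right)\right\}. \tag{9}$$

*It is continuous in $(\mu,c)$, strictly decreasing in $\mu$, and strictly increasing in $c$.*

*Proof.* The equation $\Delta_V(\hat p)=0$ says that $1+K=\hat p_M/\hat p+V(\hat p)+(1-\hat p)V'(\hat p)$. By Proposition 1-(ii),

$$\frac{1+K}{\hat p_M}=\frac1{\hat p}+\left(1-\hat p+\frac{h^+(\hat p)}{r}\right)\frac{V'(\hat p)}{\hat p_M}\le\Gamma(\hat p).$$

So $\hat p$ is at most the second entry of (9). By Proposition 1-(iii), it is also at most the first entry, and it equals one of the two.

Since $\hat p_M=c/\mu$, Lemma 3 shows that both entries are continuous, strictly decreasing in $\mu$, and strictly increasing in $c$. The same is true of their minimum. □

### B.5 The Three Cases

The inequality $\hat p_M\le\pi_1$ is equivalent to

$$\mu\,g(\hat p_M)=(\rho_L-c)(\mu-c)-\rho_Hc\ge0 .$$

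This holds exactly when $\mu\ge\Lambda^+(c)$, where

$$\Lambda^+(c):=\begin{cases}c+\dfrac{\rho_Hc}{\rho_L-c}&\text{if }c<\rho_L,\\[6pt] \infty&\text{otherwise.}\end{cases}$$

The function $\Lambda^+$ is increasing, strictly while finite, and $\hat p_M=\pi_1$ exactly when $\mu=\Lambda^+(c)$. Proposition 1-(iii) now gives Case 2. It also gives $\pi_1<\hat p<\hat p_M$ whenever $\mu<\Lambda^+(c)$.

At $\mu=c/\pi_0$, we have $\hat p_M=\pi_0>\pi_1$. Hence $c/\pi_0<\Lambda^+(c)$, and $\hat p<\pi_0$ at this rate. As $\mu\downarrow c$, we have $\hat p_M\to1$ and $K\to0$, so (9) gives $\hat p\to1$.

By Proposition 3, there is therefore a unique rate $\Lambda^-(c)\in(c,c/\pi_0)$ at which $\hat p=\pi_0$, and $\hat p\ge\pi_0$ exactly when $\mu\le\Lambda^-(c)$. This gives Cases 1 and 3. The claims about the action at the cutoff follow from Section B.3.

Finally, let $\tilde c>c$. If $\tilde c\ge\Lambda^-(c)$, then $\Lambda^-(\tilde c)>\tilde c\ge\Lambda^-(c)$. Otherwise, Proposition 3 shows that the cutoff at $(\mu,\tilde c)$ with $\mu=\Lambda^-(c)$ exceeds $\pi_0$, so again $\Lambda^-(\tilde c)>\Lambda^-(c)$. This completes the proof of Theorem 1. □
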